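\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\shell}{\mathcal{K}}
\newcommand{\reg}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}.}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Capture by a Single Observation: Sharp Thresholds for Maximum Likelihood in Hyperbolic Wrapped Normal Models}
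\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood theory for the anisotropic wrapped normal distribution on hyperbolic space $\Hh^d$ confines the covariance eigenvalues to an interval, called the shell. We determine how wide the shell can be. With no shell at all, the maximum likelihood estimator exists almost surely once $n\ge d+1$, and it is strongly consistent for fixed $d$. In high dimension it nevertheless fails far beyond this sample size, even when the model is correct and the eigenvalues of the true covariance $\Sigma_0$ stay bounded away from zero and infinity. We prove a discontinuous transition at
\[
n_*=\frac{4d\sqrt{\tr\Sigma_0}}{\log(4d)-1+\frac94\nu},
\qquad \nu=\frac{d\,\tr(\Sigma_0^2)}{(\tr\Sigma_0)^2},
\]
where the denominator is exact up to $o(1)$. Above $n_*$ the location error is $O_p(n^{-1/2})$. Below $n_*$ every observation has a higher profile likelihood than the true center. The estimator is then captured by one observation, its error is at least of order $\sqrt d$, and all but two fitted variances collapse. For general shells we give an explicit index whose position relative to one decides between the two behaviors. We also show that the unconstrained profile likelihood has at least $n+1$ local maxima when $2d\le n=o(d^{3/2})$. The proofs rest on a bound for the profile likelihood, in terms of Gromov products, that holds uniformly over $\Hh^d$.
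\end{abstract}

\section{Introduction}

The hyperbolic wrapped normal (HWN) distribution of \citet{nagano} is the image of a centered tangent Gaussian under the exponential map. \citet{you} developed likelihood inference for its location $\mu$ and full covariance $\Sigma$ in fixed dimension, proving consistency, asymptotic normality and local asymptotic minimaxity. That theory restricts the covariance to a shell $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. The shell is introduced to guard against a singular tangent scatter matrix. It may be taken as wide as one likes, and the objective suggested for practical use omits it.

This paper asks how wide the shell can be at a given dimension and sample size. In Euclidean space the question is empty, since the Gaussian location estimate is the sample mean for every shell. In hyperbolic space, singularity of the scatter matrix is already ruled out by $d+1$ observations, so one might expect the shell to be unnecessary from that point on. We show that it is needed until $n$ is of order $d^{3/2}/\log d$, for a different reason.

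The mechanism can be described informally. Move the candidate location a distance $R$ away from the true center. From there the bulk of the sample subtends an angle of order $e^{-R}$, so $d-1$ fitted variances shrink, and each observation gains about $(d-1)R$ in log-likelihood. For an observation that is now farther away by $R$, the Jacobian of the exponential map cancels this gain. If the move was aimed at one particular observation, however, that observation is closer by $R$, and its two terms add up to $2(d-1)R$. The price of the move is a single fitted variance of order $d$, which costs about $\frac12\log d$ per observation. The observations lie at distance about $\sqrt{\tr\Sigma_0}$ from the center, so the move is profitable when $2d\sqrt{\tr\Sigma_0}>\frac n2\log d$. The main work is to prove that no other point of $\Hh^d$ does better. We obtain the following results.

\begin{enumerate}
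\item The unconstrained maximum likelihood estimator (MLE) exists exactly when the data lie in no totally geodesic hyperplane. For fixed $d$ it is strongly consistent (Proposition~\ref{prop:exist}).
\item In high dimension we bound the profile likelihood on all of $\Hh^d$, with a nearly matching bound along the geodesics from the center to the observations (Theorem~\ref{thm:land}). This yields at least $n+1$ local maxima when $n=o(d^{3/2})$.
\item For shells that may depend on $d$ and $n$, we find the sharp boundary between an error of $O_p(n^{-1/2})$ and capture by one observation (Theorem~\ref{thm:shell}).
\item For the unconstrained MLE we locate this boundary to second order, where the anisotropy of $\Sigma_0$ enters (Theorem~\ref{thm:free}).
\end{enumerate}

\paragraph{Related literature.}
The closest work is \citet{you}, from which we take the estimator, its spectral form, and its consistency for a fixed shell in fixed dimension. Estimation for wrapped laws on symmetric spaces is also considered by \citet{chevallier} and \citet{surrel}. \citet{yokota} studies high-dimensional hyperbolic Gaussians through their metric-measure limits, and \citet{cho} show that a covariance floor restores uniform estimability of wrapped Gaussians on a fixed torus. We know of no earlier analysis of the unconstrained HWN likelihood in growing dimension.

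That one observation can dominate a likelihood is classical for normal mixtures \citep{kiefer} and the three-parameter lognormal \citep{hill}. Scale constraints are a standard remedy \citep{hathaway}, and \citet{tanaka} study how quickly they can be relaxed. In those examples the likelihood is unbounded. Similarly, the transition of \citet{candes} in logistic regression concerns whether the MLE exists. Here the MLE exists on both sides of the transition. Our main analytic tool, convexity of a log-determinant in logarithmic weights, is familiar from work on Brascamp--Lieb inequalities \citep{barthe}.

\medskip
Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:prelim} rewrites the profile likelihood in terms of a Gaussian matrix. Section~\ref{sec:land} treats existence and the shape of the likelihood. Section~\ref{sec:thresholds} states the two threshold theorems, and Section~\ref{sec:comp} draws their consequences for computation. All proofs appear in the Appendix.

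\section{The model and its profile likelihood}\label{sec:model}

\subsection{The estimator}

For $d\ge2$ let $\Hh^d=\{(x_0,x')\in\R\times\R^d:x_0=(1+\norm{x'}^2)^{1/2}\}$, with origin $o=(1,0)$ and distance given by $\cosh\rho(x,y)=x_0y_0-\ip{x'}{y'}$. Let $\T_\mu(x)\in\R^d$ be the Riemannian logarithm of $x$ at $\mu$, parallel transported to $o$. Then $X\sim\mathrm{HWN}_d(\mu,\Sigma)$ means $\T_\mu(X)\sim N_d(0,\Sigma)$. Up to a constant, the log-density is
\[
-\tfrac12\log\det\Sigma-\tfrac12\T_\mu(x)^\top\Sigma^{-1}\T_\mu(x)-(d-1)\varphi\{\rho(\mu,x)\},
\qquad \varphi(r)=\log\frac{\sinh r}{r}.
\]
Note that $0\le\varphi'\le1$.

Let $X_1,\dots,X_n$ be i.i.d.\ from $\mathrm{HWN}_d(\mu_0,\Sigma_0)$. For $0\le\lambda_-<\lambda_+\le\infty$, let $\shell$ be the set of positive definite matrices with spectrum in $[\lambda_-,\lambda_+]$. We write $(\hat\mu,\hat\Sigma)$ for any measurable maximizer of the likelihood over $\Hh^d\times\shell$. The \emph{unconstrained} MLE corresponds to $\lambda_-=0$ and $\lambda_+=\infty$. With $S_n(\mu)=n^{-1}\sum_i\T_\mu(X_i)\T_\mu(X_i)^\top$, the location $\hat\mu$ minimizes
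\begin{equation}\label{eq:qK}
q^\shell(\mu)=\inf_{\Sigma\in\shell}\tfrac12\bigl[\log\det\Sigma+\tr\{\Sigma^{-1}S_n(\mu)\}-d\bigr]+\frac{d-1}n\sum_i\varphi\{\rho(\mu,X_i)\}.
\end{equation}
In the unconstrained case this is
\[
q(\mu)=\tfrac12\log\det S_n(\mu)+\frac{d-1}n\sum_i\varphi\{\rho(\mu,X_i)\}.
\]
If $S_n(\mu)$ has eigenvalues $s_j>0$, the infimum in \eqref{eq:qK} is attained by replacing each $s_j$ with the nearest point $\tilde s_j$ of $[\lambda_-,\lambda_+]$ \citep[Proposition~7.1]{you}. The cases $\lambda_-=0$ and $\lambda_+=\infty$ follow by exhaustion. Therefore
\begin{equation}\label{eq:clip}
q^\shell(\mu)=q(\mu)+\tfrac12\sum_j\omega(s_j/\tilde s_j),\qquad \omega(x)=x-1-\log x\ge0.
\end{equation}

We measure capture by the Gromov products
\[
g_i(\mu)=\tfrac12\{\rho(\mu_0,\mu)+\rho(\mu_0,X_i)-\rho(\mu,X_i)\},\qquad G(\mu)=\max_i g_i(\mu).
\]
Up to an additive constant, $g_i(\mu)$ is the length over which the geodesics from $\mu_0$ to $\mu$ and to $X_i$ stay close together. By the triangle inequality, $0\le g_i(\mu)\le\min\{\rho(\mu_0,\mu),\rho(\mu_0,X_i)\}$.

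\subsection{The high-dimensional regime}

\begin{assumption}[Growing dimension]\label{ass}
The dimension tends to infinity, $n=n_d\ge2d$, and $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$ for a fixed $\kappa\ge1$. The shell satisfies $0\le\lambda_-\le1/(16\kappa)$ and $4\kappa\le\lambda_+\le\infty$. The true parameter and the shell may depend on $d$.
\end{assumption}

This assumption is in force everywhere except in Lemma~\ref{lem:decomp} and Proposition~\ref{prop:exist}. It places no upper bound on $n$. We write
\[
\tau=\sqrt{\tr\Sigma_0}\asymp\sqrt d,\qquad \nu=d\,\tr(\Sigma_0^2)/\tau^4\in[1,\kappa^2].
\]

\section{Analytic preliminaries}\label{sec:prelim}

An isometry of $\Hh^d$ changes each $\T_\mu$ by an orthogonal map, and so preserves $q$, $q^\shell$ and all spectra. We may therefore take $\mu_0=o$. Put $\Delta(\mu)=q(\mu)-q(o)$ and $\Delta^\shell(\mu)=q^\shell(\mu)-q(o)$.

\subsection{An exact decomposition}

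Write $Z_i=\T_o(X_i)=r_iu_i$ with $r_i=\rho(o,X_i)$ and $\norm{u_i}=1$. Let $A(r)=r\coth r$, so that $\max(1,r)\le A(r)\le1+r$, and let $a_i=A(r_i)$. For a candidate location $\mu=(\cosh R,\xi\sinh R)$ with $R\ge0$ and $\norm\xi=1$, set
\[
k=\xi\tanh R,\qquad \rho_i=\rho(\mu,X_i),\qquad w_i=\varphi(r_i)-\varphi(\rho_i),\qquad Y_i=Z_i-a_ik.
\]
Let $Z$ and $Y=Z-ak^\top$ be the $n\times d$ matrices with rows $Z_i^\top$ and $Y_i^\top$. Let $P_k$ be the orthogonal projection onto the column space of $Y$. Its diagonal entries are the leverages $h_i(k)$, and we abbreviate $h_i=h_i(0)$.

\begin{lemma}[Decomposition of the profile criterion]\label{lem:decomp}
Suppose that $X_1,\dots,X_n$ span $\R^{d+1}$. With $D=I+(\cosh R-1)\xi\xi^\top$, we have $\T_\mu(X_i)=e^{w_i}DY_i$ and
\begin{equation}\label{eq:decomp}
\Delta(\mu)=\log\cosh R+\tfrac12\log F(k)+\Psi_k(w).
\end{equation}
Here, with $\beta=(Z^\top Z)^{-1}Z^\top a$, $a^\perp=(I-P_0)a$ and $y_i=(Y^\top Y)^{-1/2}Y_i$,
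\begin{align*}
F(k)&=(1-\beta^\top k)^2+\norm{a^\perp}^2\,k^\top(Z^\top Z)^{-1}k,\\
\Psi_k(x)&=\tfrac12\log\det\Bigl(\sum_ie^{2x_i}y_iy_i^\top\Bigr)-\frac{d-1}n\sum_ix_i .
\end{align*}
For all $x\in\R^n$ and $s\in\R$,
\begin{equation}\label{eq:convex}
\Psi_k(x+s\one)=\Psi_k(x)+s,\qquad
\Psi_k(x)\ge\sum_i\Bigl\{h_i(k)-\frac{d-1}n\Bigr\}x_i.
\end{equation}
\end{lemma}

The leverages are close to $d/n$, so \eqref{eq:convex} expresses the cancellation between the determinant and the Jacobian.

\subsection{Regular samples}

Put $\delta_i=r_i-\tau$. Call an index $i$ \emph{typical} if $|\delta_i|\le\tau/8$, and \emph{ordinary for $\xi$} if it is typical and $\ip\xi{u_i}\le3/4$.

Fix $\alpha\in(0,1)$. From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\alpha$ and may change from line to line. Inequalities are asserted for all sufficiently large $d$. Statements in probability follow because $\alpha$ is arbitrary.

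\begin{lemma}[The regular event]\label{lem:event}
There is an event $\reg$ of probability at least $1-\alpha$ on which the sample spans $\R^{d+1}$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $(16\kappa)^{-1}I\preceq S_n(o)\preceq4\kappa I$. In particular, $\Delta^\shell(o)=0$.
\item $\sum_i\delta_i^2\le Cn$, $\ \sum_i(h_i-d/n)^2\le Cd/n$, and $cnd\le\norm{a^\perp}^2\le\norm a^2\le Cnd$.
\item $\norm{\sum_i\{h_i-(d-1)/n\}\varphi'(r_i)u_i}\le C\sqrt{d/n}$ and $\norm{Z^\top a}\le Cd\sqrt n$.
\item For every $\xi$, after deletion of at most one typical index, the indices that are not ordinary for $\xi$ satisfy $\sum(\tau+r_i)^3\le n$.
\item If $n\le d^2$, then $\max_i|\delta_i|\le\log d$ and $\max_{i\ne j}|\ip{u_i}{Z_j}|\le\log d$. In that case each $\xi$ has at most one index that is not ordinary.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rank-one perturbations]\label{lem:rank}
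On $\reg$, for every $\norm k<1$,
\[
h_i(k)\le\frac{C(1+r_i)^2}n,\qquad
\sum_i|h_i(k)-h_i|\le\norm{P_k-P_0}_*\le\min\{2,C\sqrt d\,\norm k\},
\]
where $\norm\cdot_*$ is the trace norm. Moreover,
\[
c(1+d\norm k^2)\le F(k)\le C(1+d\norm k^2),\qquad
F(k)\ge1-Cdn^{-1/2}\norm k+cd\norm k^2 .
\]
\end{lemma}

\subsection{Centered weights}

Let $b=\log\cosh R-\log(1+R/\tau)$ and $v_i=w_i+b$. By \eqref{eq:convex}, the decomposition becomes
\begin{equation}\label{eq:decomp2}
\Delta(\mu)=\tfrac12\log F(k)+\log(1+R/\tau)+\Psi_k(v).
\end{equation}
The centering makes $v_i$ small unless $\mu$ lies in the direction of $X_i$ or $r_i$ is unusual.

\begin{lemma}[Weight bounds]\label{lem:weights}
For every $\mu$ and $i$ we have $|v_i|\le C(\tau+r_i)$. If $i$ is typical, then
\begin{equation}\label{eq:vg}
2g_i-\log(1+2g_i)-C\le v_i\le2g_i+C.
\end{equation}
If $i$ is ordinary for $\xi$, then $g_i\le\log4$ and $|v_i|\le C(1+|\ip\xi{Z_i}|+|\delta_i|)/\tau\le C$. On $\reg$, whenever $\sum_i|\pi_i-h_i|\le2$,
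\begin{equation}\label{eq:ord}
\sum_{i\ \mathrm{ordinary}}v_i^2\le\frac{Cn}d,\qquad
\sum_{i\ \mathrm{ordinary}}\Bigl|\pi_i-\frac{d-1}n\Bigr|\,|v_i|\le C.
\end{equation}
\end{lemma}

\section{Existence and the shape of the profile likelihood}\label{sec:land}

We first show that the shell is needed neither for existence nor for consistency in fixed dimension. Inactivity of the shell at the constrained optimum does not by itself give this, because it does not exclude a better optimum elsewhere.

\begin{proposition}[The unconstrained MLE in fixed dimension]\label{prop:exist}
If $X_1,\dots,X_n$ lie in a totally geodesic hyperplane, the unconstrained likelihood is unbounded. Otherwise $q$ is finite and continuous, $q(\mu)\to\infty$ as $\rho(o,\mu)\to\infty$, and the MLE exists for every $\shell$. The second case holds almost surely when $n\ge d+1$. For fixed $d$, $\mu_0$ and $\Sigma_0$, the unconstrained MLE is strongly consistent.
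\end{proposition}

In high dimension, the cost of moving a distance $R$ from the center is described by
\[
H(R)=\tfrac12\log(1+d\tanh^2R)+\log(1+R/\tau).
\]
This function equals $\frac12\log d+O(1)$ throughout $1\le R\le2\tau$. The next theorem shows that the only possible compensation comes from the largest Gromov product.

\begin{theorem}[Global bounds on the profile criterion]\label{thm:land}
On $\reg$ the following hold, with $R=\rho(\mu_0,\mu)$.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu\in\Hh^d$,
\[
\Delta(\mu)\ge H(R)-\frac{2d}n\min\{G(\mu),2\tau\}-C.
\]
\item Let $n\le d^2$, and let $\mu$ lie on the geodesic segment from $\mu_0$ to some $X_i$, with $R\ge1$ and $e^{-2R}\ge16\kappa\lambda_-$. Then $G(\mu)=R$ and
\[
\Delta^\shell(\mu)\le H(R)-\frac dn\{2R-\log(1+2R)\}+\frac{(\tau+R+\log d)^2}{2\lambda_+}+C.
\]
\item There is $C_0=C_0(\kappa,\alpha)$ such that $\Delta(\mu)>0$ for $C_0n^{-1/2}\le R\le1$. Also, $\Delta(\mu)\ge-Cd/n$ for all $R\le1$.
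\end{enumerate}
\end{theorem}

Thus the criterion has a well around $\mu_0$ and a valley leading to each observation. When the valleys are deep enough, each contains a local optimum.

\begin{corollary}[A local maximum for each observation]\label{cor:modes}
If $n=o(d^{3/2})$, then with probability tending to one the unconstrained profile likelihood has at least $n+1$ local maximizers. One lies within $O_p(n^{-1/2})$ of $\mu_0$, and for each $i$ another satisfies $g_i(\mu)>\tau/2$.
\end{corollary}

\section{Sharp thresholds for capture}\label{sec:thresholds}

\subsection{General shells}

A shell obstructs the valleys because the scatter matrix is badly conditioned there.

\begin{lemma}[Spectrum away from the center]\label{lem:spec}
Let $n\le d^2$. On $\reg$, uniformly over $R\ge1$, the largest eigenvalue of $S_n(\mu)$ is at least $\{1-o(1)\}(\tau+R)^2\tanh^2R$, and the $d-2$ smallest are at most $Ce^{-2G(\mu)}$.
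\end{lemma}

The floor therefore limits how far the estimator can follow an observation, and the ceiling raises the cost of doing so. Define
\begin{equation}\label{eq:Gamma}
m=\min\Bigl\{\tau,\ \frac12\log\frac1{\lambda_-}\Bigr\},\qquad
\Gamma=\frac{4dm}{n\{\log d+(\tau+m)^2/\lambda_+\}},
\end{equation}
with the conventions $\log(1/0)=\infty$ and $1/\infty=0$.

\begin{theorem}[How wide the shell can be]\label{thm:shell}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup\Gamma<1$, then $\rho(\hat\mu,\mu_0)=O_p(n^{-1/2})$.
\item If $\liminf\Gamma>1$, then $m\ge\frac12\log d$ eventually, and
\[
\rho(\hat\mu,\mu_0)\ge G(\hat\mu)\ge\{1-o_p(1)\}m.
\]
Moreover, at least $d-2$ eigenvalues of $\hat\Sigma$ are at most $e^{-\{2-o_p(1)\}m}$.
\end{enumerate}
\end{theorem}

A fixed shell with $\lambda_->0$ has $\Gamma\to0$. Hence the data in case (b) do determine $\mu_0$ accurately, and the failure belongs to the estimator.

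\subsection{The unconstrained estimator}

Without a shell, $\Gamma=4d\tau/(n\log d)$. To resolve the window $\Gamma\to1$ we need the height of the valleys up to $o(1)$. Put
\[
J(\theta)=\tfrac12\log d-\log(1-\theta)-\theta+\nu\bigl(1+\tfrac12\theta^2\bigr),\qquad 0\le\theta<1.
\]

\begin{proposition}[Second-order expansion]\label{prop:second}
Let $d\log^5d\le n\le d^2$ and fix $M\ge2$. Uniformly over $i$ and over $\mu$ with $g_i(\mu)\ge\tau/2$ and $R\le M\tau$,
\[
\Delta(\mu)\ge J\Bigl(\frac R{\tau+R}\Bigr)-\frac{2d}n\,g_i(\mu)-o_p(1),
\qquad
\Delta(X_i)=J(1/2)-\frac{2d\tau}n+o_p(1).
\]
\end{proposition}

Since $2J(1/2)=\log(4d)-1+\frac94\nu$, the deciding quantity is
\[
\Lambda=\frac{4d\tau}n-\Bigl\{\log(4d)-1+\frac94\nu\Bigr\}.
\]
It vanishes at $n=n_*$ and is positive for smaller $n$.

\begin{theorem}[The capture threshold]\label{thm:free}
Let Assumption~\ref{ass} hold and let $(\hat\mu,\hat\Sigma)$ be the unconstrained MLE.
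\begin{enumerate}[label=(\alph*)]
\item If $\limsup\Lambda<0$, then $\rho(\hat\mu,\mu_0)=O_p(n^{-1/2})$. For any fixed shell with $\lambda_-<\kappa^{-1}$ and $\lambda_+>\kappa$, the constrained and unconstrained likelihoods have the same maximizers with probability tending to one.
\item If $\liminf\Lambda>0$, then with probability tending to one $q(X_i)<q(\mu_0)$ for every $i$. Furthermore,
\[
\rho(\hat\mu,\mu_0)\ge G(\hat\mu)=\{1+o_p(1)\}\tau,
\]
and at least $d-2$ eigenvalues of $\hat\Sigma$ are at most $e^{-\{2-o_p(1)\}\tau}$. If also $n\ge d\log^5d$, then
\[
\min_i\rho(\hat\mu,X_i)=o_p(\tau).
\]
\end{enumerate}
\end{theorem}

For $\Sigma_0=I$ the threshold is $n_*=4d^{3/2}/\{\log(4d)+5/4\}$. A relative change of order $1/\log d$ in the sample size takes the location error from $\{1+o_p(1)\}\sqrt d$ to $O_p(n^{-1/2})$.

\section{Consequences for computation}\label{sec:comp}

Either side of the shell can prevent capture on its own. Since $(\tau+m)^2\ge4\tau m$, Theorem~\ref{thm:shell}(a) applies if, for some fixed $\epsilon>0$,
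\[
\lambda_-\ge d^{-(1-\epsilon)n/(2d)}\qquad\text{or}\qquad\lambda_+\le(1-\epsilon)\,n\tau/d .
\]
A shell of polynomial width can already be too wide. Suppose that $n/d\to\gamma\in[2,\infty)$, $\lambda_-=d^{-s}$ and $\lambda_+=d^{\,t}$, with $s,t>0$. Then $\Gamma\to0$ if $t<1$, and $\Gamma\to2s/\gamma$ if $t\ge1$. For example, with $n=2d$ and the shell $[d^{-2},d]$, the location error diverges.

A more thorough search can also give a worse estimate. By Theorem~\ref{thm:land}(c), minimizing $q$ within distance one of $\mu_0$ gives an error of $O_p(n^{-1/2})$ for all $n\ge2d$. When $\liminf\Lambda>0$, Theorem~\ref{thm:land} and Proposition~\ref{prop:second} show that every observation has a smaller value of $q$ than this local solution. A multi-start descent that uses an observation as a starting point and keeps the best value will therefore discard the accurate solution.

\section{Conclusion}

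The unconstrained HWN likelihood has a maximizer from $n=d+1$ onward, but in high dimension that maximizer becomes accurate only at $n_*\asymp d^{3/2}/\log d$. For $2d\le n$ below this threshold, the shell serves a statistical purpose: it stops one observation from outweighing the rest. The index $\Gamma$ determines which shells do so.

We have not analyzed the estimator in the range $d+1\le n<2d$, in the critical case $\Lambda\to0$, or for covariances with unbounded condition number. The thresholds are asymptotic in $d$, and we have not assessed their accuracy in moderate dimensions by simulation.

\begin{thebibliography}{99}
\bibitem[Barthe(1998)]{barthe} Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 335--361.
\bibitem[Cand\`es and Sur(2020)]{candes} Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.
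\bibitem[Chevallier et al.(2022)]{chevallier} Chevallier, E., Li, D., Lu, Y. and Dunson, D. B. (2022). Exponential-wrapped distributions on symmetric spaces. \emph{SIAM J. Math. Data Sci.} 4. arXiv:2009.01983.
\bibitem[Cho and Jang(2026)]{cho} Cho, G. and Jang, H. C. (2026). Fisher completions and statistical regularization of wrapped Gaussian families. arXiv:2610.37526.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\bibitem[de Surrel et al.(2025)]{surrel} de Surrel, T., Lotte, F., Chevallier, S. and Yger, F. (2025). Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.
\bibitem[Hathaway(1985)]{hathaway} Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Ann. Statist.} 13, 795--800.
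\bibitem[Hill(1963)]{hill} Hill, B. M. (1963). The three-parameter lognormal distribution and Bayesian analysis of a point-source epidemic. \emph{J. Amer. Statist. Assoc.} 58, 72--84.
\bibitem[Kiefer and Wolfowitz(1956)]{kiefer} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\bibitem[Muirhead(1982)]{muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Nagano et al.(2019)]{nagano} Nagano, Y., Yamaguchi, S., Fujita, Y. and Koyama, M. (2019). A wrapped normal distribution on hyperbolic space for gradient-based learning. In \emph{Proc. 36th International Conference on Machine Learning}.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
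\bibitem[Tanaka and Takemura(2006)]{tanaka} Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. \emph{Bernoulli} 12, 1003--1017.
\bibitem[Yokota(2026)]{yokota} Yokota, S. (2026). Radial hyperbolic measures: shell geometry, pyramid limits, and Gaussian phase transitions. arXiv:2607.27605.
\bibitem[You(2026)]{you} You, K. (2026). Profile likelihood inference for anisotropic hyperbolic wrapped normal models on hyperbolic space. arXiv:2605.00363.
\end{thebibliography}

\appendix
\section{Proofs}

\pf{Lemma~\ref{lem:decomp}}
The Lorentz boost taking $\mu$ to $o$ induces parallel transport along the geodesic between them. It sends $x=(x_0,x')$ to a point with spatial part $D(x'-x_0k)$. Hence
\begin{equation}\label{eq:T}
\T_\mu(x)=e^{-\varphi\{\rho(\mu,x)\}}D(x'-x_0k).
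\end{equation}
Since $X_i=e^{\varphi(r_i)}(a_i,Z_i)$, this gives $\T_\mu(X_i)=e^{w_i}DY_i$. The matrix $[a,Z]$ has rank $d+1$, so $Y$ has rank $d$. As $\det D=\cosh R$, we obtain \eqref{eq:decomp} with $F(k)=\det(Y^\top Y)/\det(Z^\top Z)$.

Let $B=I-\beta k^\top$. Then $Y=ZB-a^\perp k^\top$, so
\[
Y^\top Y=B^\top Z^\top ZB+\norm{a^\perp}^2kk^\top.
\]
We have $\det B=1-\beta^\top k$, and $k^\top B^{-1}=k^\top/(1-\beta^\top k)$ when this is nonzero. The matrix determinant lemma then gives the formula for $F$, which extends to all $k$ by continuity.

The identity in \eqref{eq:convex} is immediate. By the Cauchy--Binet formula, $\det(\sum_ie^{2x_i}y_iy_i^\top)$ is a nonnegative combination of exponentials of linear functions of $x$. Half its logarithm is therefore convex. At $x=0$ this function vanishes and has partial derivatives $\norm{y_i}^2=h_i(k)$, which proves the inequality.

\pf{Lemma~\ref{lem:event}}
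The sample spans $\R^{d+1}$ almost surely, because its law has a density. The singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-t,\sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{davidson}. Taking $t=\sqrt n/25$ proves (i). The same bound gives
\begin{equation}\label{eq:op}
\norm{S_n(o)-\Sigma_0}=O_p(\sqrt{d/n})
\end{equation}
in operator norm.

Next, $\E\delta_1^2\le\E(r_1^2-\tau^2)^2/\tau^2=2\tr(\Sigma_0^2)/\tau^2\le2\kappa$. Gaussian concentration thus yields
\begin{equation}\label{eq:tails}
\Prob(|\delta_1|>t)+\Prob(|\ip{u_1}{Z_2}|>t)\le Ce^{-ct^2}.
\end{equation}
The column space of $Z$ is a uniformly random $d$-dimensional subspace of $\R^n$. For a fixed unit vector $x$, the variable $x^\top P_0x$ is therefore $\mathrm{Beta}(d/2,(n-d)/2)$, with mean $d/n$ and variance at most $2d/n^2$. Markov's inequality gives the first two bounds in (ii). Taking $x=\one/\sqrt n$ shows that $\norm{(I-P_0)\one}\ge\sqrt n/2$ with probability tending to one. Since $\norm{a-\tau\one}\le C\sqrt n$, the rest of (ii) follows.

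Changing the sign of one $Z_i$ preserves the law of the sample and all the $r_j$ and $h_j$. The summands in each sum in (iii) are therefore orthogonal in $L^2$. The two mean squared norms are at most $(2d+1)/n$ and $Cnd^2$, which proves (iii).

By \eqref{eq:tails}, the sum of $(\tau+r_i)^3$ over the indices that are not typical has expectation at most $Cne^{-cd}$. If distinct typical indices $i,j$ both fail to be ordinary for some $\xi$, then $\ip{u_i}{u_j}>2(3/4)^2-1=1/8$, and so $\ip{u_i}{Z_j}>\tau/10$. By \eqref{eq:tails} and Markov's inequality, with probability tending to one at most $n^2e^{-cd}$ ordered pairs satisfy this last inequality. If $N$ typical indices fail to be ordinary for $\xi$, then $N(N-1)\le n^2e^{-cd}$, so $N\le1+ne^{-cd/2}$. This proves (iv). Part (v) follows from \eqref{eq:tails}, a union bound, and the same observation about pairs.

\pf{Lemma~\ref{lem:rank}}
For $x\in\R^d$ we have $\norm{Yx}\ge\norm{(I-P_0)Yx}=\norm{a^\perp}\,|k^\top x|$. Hence
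\[
\norm{Zx}\le\norm{Yx}+\norm a\,|k^\top x|\le C\norm{Yx}.
\]
Thus $Y^\top Y\succeq cnI$, and $h_i(k)\le C\norm{Y_i}^2/n\le C(1+r_i)^2/n$.

For $k\ne0$, the column spaces of $Y$ and $Z$ share the $(d-1)$-dimensional subspace $\{Zx:x\perp k\}$. So $P_k-P_0=pp^\top-p_0p_0^\top$ for unit vectors $p,p_0$ orthogonal to that subspace. Its trace norm is twice the sine of the angle between them, which equals $2\norm{(I-P_k)p_0}\le2$. Write $p_0=Zx$, where $\norm x\le C/\sqrt n$. Then $\norm{(I-P_k)p_0}\le\norm{Zx-Yx}\le C\sqrt d\,\norm k$.

Finally, $\norm\beta\le Cd/\sqrt n\le C\sqrt d$, and the second term of $F(k)$ lies between $cd\norm k^2$ and $Cd\norm k^2$. The bounds on $F$ follow. For the first lower bound, note that either $|\beta^\top k|\le1/2$ or $d\norm k^2\ge c$.

\pf{Lemma~\ref{lem:weights}}
Since $e^{-\varphi(r)}=A(r)/\cosh r$, the hyperbolic law of cosines gives
\begin{equation}\label{eq:v}
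v_i=\eta_i+\log\frac\tau{a_i}+\log\frac{A(\rho_i)}{\tau+R},\qquad
\eta_i=\log\frac{\cosh R\cosh r_i}{\cosh\rho_i}=-\log\Bigl(1-\frac{\ip k{Z_i}}{a_i}\Bigr).
\end{equation}
From $x-\log2\le\log\cosh x\le x$ we get $|\eta_i-2g_i|\le\log4$. The first claim follows from $g_i\le r_i$ and $|\rho_i-R|\le r_i$, because the logarithm is $1$-Lipschitz on $[1,\infty)$.

For typical $i$ we have $a_i\asymp\tau$ and $\tau+R\asymp1+R+r_i=1+\rho_i+2g_i$. The last quantity lies between $1+\rho_i$ and $(1+\rho_i)(1+2g_i)$, while $A(\rho_i)\asymp1+\rho_i$. This proves \eqref{eq:vg}.

For ordinary $i$ we have $\ip k{Z_i}/a_i\in[-1,3/4]$. Hence $|\eta_i|\le\min\{\log4,C|\ip\xi{Z_i}|/\tau\}$ and $g_i\le\log4$. Both $a_i-\tau$ and $A(\rho_i)-\tau-R$ then equal $\delta_i+O(1)$, and the bound on $|v_i|$ follows from \eqref{eq:v}. Summing squares and using Lemma~\ref{lem:event}(i)--(ii) gives the first part of \eqref{eq:ord}. For the second, write
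\[
\pi_i-\frac{d-1}n=\Bigl(h_i-\frac dn\Bigr)+\Bigl(\pi_i-h_i+\frac1n\Bigr).
\]
By Cauchy--Schwarz, the first terms contribute at most $C\sqrt{d/n}\sqrt{n/d}$. The second terms have absolute sum at most $3$, and $|v_i|\le C$.

\pf{Proposition~\ref{prop:exist}}
Totally geodesic hyperplanes are the nonempty intersections of $\Hh^d$ with linear hyperplanes of $\R^{d+1}$. If the data lie in one, then $S_n(X_1)$ is singular and the likelihood is unbounded. Otherwise the smallest eigenvalue $\gamma_n$ of $n^{-1}\sum_ie^{-2r_i}X_iX_i^\top$ is positive. We have $|\varphi(\rho_i)-\varphi(R)|\le r_i$ and $[-k,I][-k,I]^\top\succeq I$. By \eqref{eq:T},
\[
S_n(\mu)\succeq\gamma_ne^{-2\varphi(R)}D^2,\qquad
q(\mu)\ge\log A(R)+\frac d2\log\gamma_n-\frac{d-1}n\sum_ir_i .
\]
So $q$ is continuous and tends to infinity with $R$. By \eqref{eq:clip}, the same is true of $q^\shell$.

Now fix $d$. By the strong law, $\gamma_n$, $q(o)$ and the first two empirical moments of the $r_i$ converge almost surely to finite constants, and $\lim\gamma_n>0$. All minimizers of $q$ therefore eventually lie in a deterministic ball. On that ball, the preceding display and $\tr S_n(\mu)\le n^{-1}\sum_i(R+r_i)^2$ eventually confine $S_n(\mu)$ to a deterministic compact shell. We may enlarge this shell so that its interior contains $\Sigma_0$. The unconstrained maximizers are then eventually the maximizers over that shell. By \citet[Theorem~4.4]{you}, a measurable maximizer over a fixed compact shell with $\Sigma_0$ in its interior is strongly consistent.

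\pf{Theorem~\ref{thm:land}}

\step{Part (a).}
By Lemma~\ref{lem:rank}, the first two terms of \eqref{eq:decomp2} sum to at least $H(R)-C$. Bound $\Psi_k(v)$ from below by the sum in \eqref{eq:convex}. The ordinary indices contribute at least $-C$, by \eqref{eq:ord} with $\pi_i=h_i(k)$. If an index $i$ is deleted in Lemma~\ref{lem:event}(iv), then \eqref{eq:vg} shows that it contributes at least $-2dg_i/n-C$, and $g_i\le\min\{G(\mu),2\tau\}$. Each remaining index contributes at most $C(\tau+r_i)^3/n$ in absolute value, so together they contribute at least $-C$.

\step{Part (b).}
Here $\xi=u_i$ and $g_i=R$, and every $j\ne i$ is ordinary. Let $B$ be the compression of $S_n(o)$ to $\xi^\perp$. In \eqref{eq:qK} use the trial covariance
\[
\Sigma=s\,\xi\xi^\top\oplus e^{-2b}B,\qquad s=\min\{\lambda_+,(\tau+R)^2\}.
\]
For $R\ge1$ we have $0\le b\le R$. So $\Sigma\in\shell$, by Lemma~\ref{lem:event}(i) and the hypothesis on $R$.

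Let $\pi_j$ be the leverages of the projections of the $Z_j$ onto $\xi^\perp$. They satisfy $0\le\pi_j\le h_j\le Cd/n$, $\sum_j\pi_j=d-1$ and $\pi_i=0$. The projection of $\T_\mu(X_j)$ onto $\xi^\perp$ is $e^{v_j-b}$ times that of $Z_j$. The terms $(d-1)b$ from the determinant and the Jacobian cancel, leaving
\[
\Delta^\shell(\mu)\le\frac12\Bigl\{\log s+\frac{\xi^\top S_n(\mu)\xi}s-1+\log\frac{\det B}{\det S_n(o)}\Bigr\}
+\frac12\sum_{j\ne i}\pi_j(e^{2v_j}-1)-\frac{d-1}n\sum_jv_j .
\]
We have $\det B/\det S_n(o)=\xi^\top S_n(o)^{-1}\xi\le16\kappa$ and $\frac12\log s\le H(R)+C$. Also, $\xi^\top S_n(\mu)\xi\le\max_j\rho_j^2\le(\tau+R+\log d)^2$. For $j\ne i$ we have $\frac12(e^{2v_j}-1)\le v_j+Cv_j^2$, so by \eqref{eq:ord} these indices contribute at most $C$ to the two sums combined. The remaining term $-(d-1)v_i/n$ is bounded using \eqref{eq:vg}.

\step{Part (c).}
The Hessian of $\mu\mapsto\varphi\{\rho(\mu,x)\}$ has eigenvalues $\varphi''(\rho)$ and $\varphi'(\rho)\coth\rho$, which are bounded by an absolute constant. Therefore
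\[
|w_i|\le R,\qquad |w_i-R\varphi'(r_i)\ip\xi{u_i}|\le CR^2 .
\]
Lemma~\ref{lem:event}(ii) gives $\sum_i|h_i-(d-1)/n|\le C\sqrt d$. Combining \eqref{eq:decomp}, \eqref{eq:convex}, Lemma~\ref{lem:event}(iii) and Lemma~\ref{lem:rank}, we obtain
\begin{equation}\label{eq:local}
\Delta(\mu)\ge\tfrac12\log F(k)-CR\sqrt{d/n}-C\sqrt d\,R^2 .
\end{equation}
Choose $C_0\ge1$ so that $F(k)\ge1+cdR^2$ for $C_0n^{-1/2}\le R\le1$. If in addition $R\le d^{-1/4}$, concavity of the logarithm gives
\[
\Delta(\mu)\ge\sqrt d\,R^2\bigl\{\tfrac12\log(1+c\sqrt d)-C\bigr\}>0 .
\]
For $d^{-1/4}\le R\le1$, part (a) and $G\le R$ give $\Delta(\mu)\ge\frac14\log d-C>0$. For $R\le C_0n^{-1/2}$ we have $F(k)\ge\max\{c,1-Cd/n\}$, so \eqref{eq:local} gives $\Delta(\mu)\ge-Cd/n$.

\pf{Corollary~\ref{cor:modes}}
Theorem~\ref{thm:land}(c) gives a local minimizer of $q$ with $R<C_0n^{-1/2}$. Let $O_i=\{\mu:g_i(\mu)\ge\tau/2\}$. The index $i$ is not ordinary at any point of $O_i$. By Lemma~\ref{lem:event}(v), the closed sets $O_i$ are disjoint, and $G=g_i$ on $O_i$. Where $g_i=\tau/2$, Theorem~\ref{thm:land}(a) gives $\Delta\ge\frac12\log d-d\tau/n-C$. Part (b) of the same theorem gives $\Delta(X_i)\le\frac12\log d-3d\tau/(2n)+C$. The minimum of $q$ over $O_i$ is attained, by Proposition~\ref{prop:exist}. Since $d\tau/n\to\infty$, it is attained in the open set $\{g_i>\tau/2\}$.

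\pf{Lemma~\ref{lem:spec}}
By Lemma~\ref{lem:decomp},
\[
\ip\xi{\T_\mu(X_j)}=e^{v_j}(1+R/\tau)\bigl(\ip\xi{Z_j}-a_j\tanh R\bigr).
\]
All but at most $4\kappa n/\tau$ indices satisfy $|\ip\xi{Z_j}|\le\sqrt\tau$. Such indices are ordinary, with $v_j=o(1)$ and $a_j=\{1+o(1)\}\tau$. This gives the stated lower bound for $\xi^\top S_n(\mu)\xi$.

Now let $x$ be a unit vector orthogonal to $\xi$, and also to $Z_i$ if some index $i$ is not ordinary. Such vectors fill the unit sphere of a subspace of dimension at least $d-2$, and
\[
x^\top S_n(\mu)x=e^{-2b}n^{-1}\sum_je^{2v_j}\ip x{Z_j}^2\le Ce^{-2b}.
\]
Finally, $b\ge R(1-1/\tau)-\log2\ge G(\mu)-C$, because $G(\mu)\le\min(R,2\tau)$.

\pf{Theorem~\ref{thm:shell}}
We work on $\reg$, where $\Delta^\shell\ge\Delta$ and $\Delta^\shell(\hat\mu)\le0$. If $n>d^2$, Theorem~\ref{thm:land}(a) and (c) give $\Delta>0$ for all $R\ge C_0n^{-1/2}$. This is the conclusion of (a), and $n>d^2$ cannot occur for large $d$ under the hypothesis of (b). We may therefore assume $n\le d^2$. Put
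\[
m_0=\tfrac12\log(1/\lambda_-),\qquad V=\tfrac12\{\log d+(\tau+m)^2/\lambda_+\},
\]
so that $\Gamma V=2dm/n$. Fix $\epsilon\in(0,1/4)$.

\step{Step 1: the penalty imposed by the shell.}
Let $R\ge1$. For the largest eigenvalue $s_1$ of $S_n(\mu)$ we have $\omega(s_1/\tilde s_1)\ge(1-\epsilon/2)s_1/\lambda_+-C_\epsilon$. For every eigenvalue we have $\omega(s_j/\tilde s_j)\ge\{\log(\lambda_-/s_j)-1\}_+$. By Lemma~\ref{lem:spec}, the $d-2$ smallest eigenvalues thus add at least $(d-2)(G-m_0-C)_+$ to \eqref{eq:clip}. Since $2d/n\le1\le d-2$,
\[
-\frac{2d}nG+(d-2)(G-m_0-C)_+\ge-\frac{2d}n\min(G,m_0)-C .
\]
Moreover, $G\le\tau+\log d$ implies $\min(G,m_0)\le(1+\epsilon)\min(G,m)$. Add these penalties to Theorem~\ref{thm:land}(a) and absorb the constants into $\epsilon\log d$. This gives
\begin{equation}\label{eq:lowK}
\Delta^\shell(\mu)\ge\frac{1-\epsilon}2\Bigl\{\log d+\frac{(\tau+R)^2\tanh^2R}{\lambda_+}\Bigr\}-(1+\epsilon)\frac{2d}n\min(G,m).
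\end{equation}

\step{Step 2: reduction to one variable.}
As $G\le R$, the right side of \eqref{eq:lowK} is positive for $1\le R\le\frac18\log d$. For larger $R$ we have $\tanh R=1-o(1)$. Put $x=\min(G,m)/m\in[0,1]$. Then $R\ge xm$, and
\[
(\tau+xm)^2-x(\tau+m)^2=(1-x)(\tau^2-xm^2)\ge0.
\]
Hence, for $R>\frac18\log d$,
\begin{equation}\label{eq:x}
\Delta^\shell(\mu)\ge xV\{1-2\epsilon-(1+\epsilon)\Gamma\}+\tfrac14(1-x)\log d .
\end{equation}
If $\limsup\Gamma<1$, this is positive for small $\epsilon$. Theorem~\ref{thm:land}(c) then forces $\rho(\hat\mu,\mu_0)<C_0n^{-1/2}$, which proves (a).

\step{Step 3: capture.}
Suppose that $\liminf\Gamma>1$. Then eventually $m\ge n\log d/(4d)\ge\frac12\log d$. Apply Theorem~\ref{thm:land}(b) on the segment from $\mu_0$ to $X_1$, with
\[
R=\min\{r_1,\ m_0-\tfrac12\log(16\kappa)\}=\{1+o(1)\}m.
\]
It gives
\[
\Delta^\shell(\hat\mu)\le-V\{(1-\epsilon)\Gamma-1-\epsilon\},
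\]
which tends to $-\infty$ for small $\epsilon$. By Theorem~\ref{thm:land}(c) and Step 2, $\hat\mu$ lies in the range where \eqref{eq:x} applies. Comparing the two bounds at $\hat\mu$ yields
\[
x\ge\frac{(1-\epsilon)\Gamma-1-\epsilon}{(1+\epsilon)\Gamma-1+2\epsilon}.
\]
The right side tends to one as $\epsilon\to0$, uniformly over $\Gamma$ bounded below by a constant greater than one. Thus $G(\hat\mu)\ge\{1-o_p(1)\}m$. By Lemma~\ref{lem:spec}, at least $d-2$ eigenvalues of $\hat\Sigma$ are at most $\max\{\lambda_-,Ce^{-2G(\hat\mu)}\}$. Since $\lambda_-\le e^{-2m}$, this proves (b).

\pf{Proposition~\ref{prop:second}}
Write $L=\log d$, $\theta=R/(\tau+R)$ and $W_j=\Sigma_0^{-1/2}Z_j$. We work on $\reg$. All error terms are uniform in $i$ and $\mu$.

\step{Step 1: the factor $F(k)$.}
Since $\eta_i\ge\tau-\log4$, we have $\ip k{u_i}\ge1-4e^{-\tau}$, and hence $\norm{k-u_i}\le Ce^{-\tau/2}$. The concentration argument behind Lemma~\ref{lem:event}(v) applies also to $\norm{W_i}$ and $\norm{\Sigma_0^{1/2}Z_i}$. It gives
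\begin{equation}\label{eq:quad}
u_i^\top\Sigma_0^{-1}u_i=\frac d{\tau^2}+o_p(1),\qquad
u_i^\top\Sigma_0u_i=\frac{\tr(\Sigma_0^2)}{\tau^2}+o_p(1).
\end{equation}
We have $\norm\beta^2\le Cd^2/n=o(d)$. Also $\norm{P_0a}^2\le Cd^2$, so $\norm{a^\perp}^2=\{1+o(1)\}n\tau^2$. With \eqref{eq:op} and \eqref{eq:quad}, this yields $F(k)=\{1+o_p(1)\}d$. The first two terms of \eqref{eq:decomp2} therefore sum to $\frac12\log d-\log(1-\theta)+o_p(1)$.

\step{Step 2: linearization of the weights.}
For $j\ne i$, formula \eqref{eq:v} and Lemma~\ref{lem:event}(v) give
\begin{gather*}
\eta_j=\frac{\ip{u_i}{Z_j}}\tau+O(L^2/d),\qquad
\log\frac\tau{a_j}=-\frac{\delta_j}\tau+O(L^2/d),\\
A(\rho_j)=R+r_j-\log2-\eta_j+O(e^{-c\tau}).
\end{gather*}
Set $s=(\log2)/(\tau+R)$. It follows that
\[
\tilde v_j:=v_j+s=f_j+O(L^2/d),\qquad f_j:=\frac{\ip{u_i}{Z_j}-\theta\delta_j}\tau=O(L/\sqrt d).
\]
Put $\tilde v_i=f_i=0$. By \eqref{eq:vg}, $v_i+s\ge0$. The determinant in $\Psi_k$ is nondecreasing in each weight, so \eqref{eq:convex} gives
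\[
\Psi_k(v)\ge\Psi_k(\tilde v)-\frac{d-1}n(v_i+s)-s .
\]
Equality holds at $\mu=X_i$, because $Y_i=0$ there. By \eqref{eq:vg} and $dL/n\to0$, the last two terms sum to $-2dg_i/n+o(1)$. At $\mu=X_i$ we also have $g_i=\tau+O(L)$ and $\theta=1/2+o(1)$. Both assertions of the proposition will therefore follow from
\begin{equation}\label{eq:goal}
\Psi_k(\tilde v)=-\theta+\nu(1+\theta^2/2)+o_p(1).
\end{equation}

\step{Step 3: the determinant is a trace up to $o_p(1)$.}
Let $E=\diag(e^{2\tilde v_j}-1)$ and $N=\sum_jE_{jj}y_jy_j^\top$. Then $\norm N\le\norm E=o(1)$, so
\[
\log\det(I+N)=\tr N+O(\norm N_F^2).
\]
We have $\norm N_F=\norm{P_kEP_k}_F\le\norm{P_0EP_0}_F+4\norm E$ by Lemma~\ref{lem:rank}. Replacing $E$ with $2\diag(f_j)$ changes $\norm{P_0EP_0}_F$ by $O(L^2/\sqrt d)$. Hence
\begin{equation}\label{eq:N}
\norm N_F\le\frac C{n\tau}\Bigl\|\sum_{j\ne i}\ip{u_i}{Z_j}W_jW_j^\top\Bigr\|_F+\frac C{n\tau}\Bigl\|\sum_j\delta_jW_jW_j^\top\Bigr\|_F+o(1).
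\end{equation}

For independent uniform signs $\sigma_j$ and vectors $x_j$ in a Hilbert space,
\[
\Prob\Bigl(\Bigl\|\sum_j\sigma_jx_j\Bigr\|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2\sum_j\norm{x_j}^2}\Bigr)
\]
\citep[Theorem~3.5]{pinelis}. Apply this to the first sum in \eqref{eq:N}, conditionally on $Z_i$ and on the other $Z_j$ up to sign. The two bounds in Lemma~\ref{lem:event}(v) are invariant under sign changes, and they imply $\sum_j\norm{x_j}^2\le CnL^2d^2$. Taking $t$ of order $L^2d\sqrt n$ and a union bound over $i$ shows that the first term is $O_p(L^2\sqrt{d/n})=o_p(1)$.

For the second sum, $\E r_1^2=\tau^2$ gives $|\E\delta_1|=\E\delta_1^2/(2\tau)\le\kappa/\tau$. Since $\operatorname{Var}(W_1^\top BW_1)=2\norm B_F^2$ for symmetric $B$, Cauchy--Schwarz gives $\norm{\E\,\delta_1(W_1W_1^\top-I)}_F\le C$. Thus $\norm{\E\,\delta_1W_1W_1^\top}_F\le C$, while $\E\norm{\delta_1W_1W_1^\top}_F^2\le Cd^2$. The second term is therefore $O_p(d^{-1/2}+\sqrt{d/n})$, and $\norm N_F=o_p(1)$.

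Now $\frac12\tr N=\sum_jh_j(k)(\tilde v_j+\tilde v_j^2)+O(L^3/\sqrt d)$. Using $\sum_j|h_j(k)-h_j|\le2$, $\sum_j|h_j-d/n|\le C\sqrt d$ and Step 2, we obtain
\begin{equation}\label{eq:two}
\Psi_k(\tilde v)=\sum_j\Bigl(h_j-\frac dn\Bigr)f_j+\frac dn\sum_jf_j^2+o_p(1).
\end{equation}

\step{Step 4: the quadratic term.}
Expanding the square gives
\[
\frac dn\sum_jf_j^2=\frac d{\tau^2}\Bigl\{u_i^\top S_n(o)u_i-\frac{2\theta}n\sum_j\delta_j\ip{u_i}{Z_j}+\frac{\theta^2}n\sum_j\delta_j^2\Bigr\}+O(d/n).
\]
By sign symmetry, $\norm{n^{-1}\sum_j\delta_jZ_j}=O_p(\sqrt{d/n})$. The variable $r_1^2-\tau^2=2\tau\delta_1+\delta_1^2$ has second moment $2\tr(\Sigma_0^2)$, and $\delta_1$ has bounded moments by \eqref{eq:tails}. Hence $n^{-1}\sum_j\delta_j^2=\tr(\Sigma_0^2)/(2\tau^2)+o_p(1)$. With \eqref{eq:op} and \eqref{eq:quad}, the quadratic term equals $\nu(1+\theta^2/2)+o_p(1)$.

\step{Step 5: the linear term.}
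Let $\chi_j=\norm{W_j}^2/\{W_j^\top(\sum_{l\ne j}W_lW_l^\top)^{-1}W_j\}$. This variable is $\chi^2_{n-d}$ and is independent of $W_j$ \citep[Theorem~3.2.12]{muirhead}. The Sherman--Morrison formula gives $h_j=\norm{W_j}^2/(\norm{W_j}^2+\chi_j)$. The denominator is $\chi^2_n$ and is independent of $h_j$. Consequently
\[
\E\bigl(h_j-\norm{W_j}^2/n\bigr)^2=\frac2n\,\E h_j^2\le\frac{Cd^2}{n^3}.
\]
Since $\sum_jf_j^2\le Cn/d$, Cauchy--Schwarz shows that replacing $h_j$ with $\norm{W_j}^2/n$ in \eqref{eq:two} costs $O_p(\sqrt{d/n})$. Restoring the term $j=i$ costs $O(d/n)$. Up to $o_p(1)$, the linear term is therefore
\[
\Bigl\langle u_i,\ \frac1{n\tau}\sum_j(\norm{W_j}^2-d)Z_j\Bigr\rangle-\frac\theta{n\tau}\sum_j(\norm{W_j}^2-d)\delta_j .
\]
The random vector paired with $u_i$ has mean squared norm at most $Cd/n$. Because $r_1$ is homogeneous of degree one in $W_1$, Gaussian integration by parts gives
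\[
\E\{(\norm{W_1}^2-d)\delta_1\}=\E r_1=\tau+o(1).
\]
The coefficient of $-\theta$ thus has mean $1+o(1)$ and variance at most $C/n$. So the linear term is $-\theta+o_p(1)$, which proves \eqref{eq:goal}.

\pf{Theorem~\ref{thm:free}}
Here $m=\tau$ and $\Lambda=(\Gamma-1)\log d+O(1)$. After passing to subsequences, it suffices to treat three cases.

\step{Case 1: $\limsup\Gamma<1$.}
Then $\Lambda\to-\infty$, and Theorem~\ref{thm:shell}(a) gives the rate.

\step{Case 2: $n<d\log^5d$.}
Then $\Gamma$ and $\Lambda$ tend to infinity. The conclusions follow from Theorem~\ref{thm:shell}(b), the bound $G\le\tau+\log d$, and Theorem~\ref{thm:land}(b) applied at each $X_i$.

\step{Case 3: $n\ge d\log^5d$ and $\liminf\Gamma\ge1$.}
Then $d\tau/n\to\infty$ and $n\le d^2$. Proposition~\ref{prop:second} gives $\Delta(X_i)=-\Lambda/2+o_p(1)$ uniformly in $i$. Let $\mu^*$ minimize $q$ over $\{R\ge1\}$, and write $R^*=\rho(\mu_0,\mu^*)$. Comparing Theorem~\ref{thm:land}(a) at $\mu^*$ with the value $\Delta(X_1)$, we find
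\[
\log(1+R^*/\tau)+\frac{2d}n\{\tau-G(\mu^*)\}\le C
\]
on $\reg$, outside an event of vanishing probability. Since $G\le\tau+\log d$ and $(d/n)\log d\to0$, it follows that $G(\mu^*)=\{1+o(1)\}\tau$ and that $R^*\le M\tau$ for some $M=M(\kappa,\alpha)$.

Proposition~\ref{prop:second} therefore applies at $\mu^*$. With $x=R^*/\tau$, it gives
\[
\Delta(\mu^*)\ge J\Bigl(\frac x{1+x}\Bigr)-\frac{2d\tau}n\min(x,1)-o_p(1).
\]
Because $J'(\theta)=\theta/(1-\theta)+\nu\theta$, the derivative of $x\mapsto J\{x/(1+x)\}$ lies between two positive constants on $[1/2,M]$. As $d\tau/n\to\infty$, we conclude that
\[
-\Lambda/2+o_p(1)=\Delta(X_1)\ge\Delta(\mu^*)\ge-\Lambda/2+c|x-1|-o_p(1).
\]
Hence $\Delta(\mu^*)=-\Lambda/2+o_p(1)$ and $x=1+o_p(1)$. For the index $i$ attaining $G(\mu^*)$,
\[
\rho(\mu^*,X_i)=R^*+r_i-2G(\mu^*)=o_p(\tau).
\]
By Theorem~\ref{thm:land}(c), the minimum of $\Delta$ over $\{R\le1\}$ is $o_p(1)$, and it is attained only where $R<C_0n^{-1/2}$. The sign of $\Lambda$ thus decides which of the two minima is global. This gives the rate in (a) and, together with Lemma~\ref{lem:spec}, all of (b).

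\step{Agreement with a fixed shell.}
Under the hypothesis of (a) we have $n/d\to\infty$. Uniformly over $R\le C_0n^{-1/2}$, each of $\max_i|w_i|$, $\norm{D-I}$ and $\norm{Y-Z}/\sqrt n\le C\tau R$ tends to zero. Lemma~\ref{lem:decomp} and \eqref{eq:op} then give $\norm{S_n(\mu)-\Sigma_0}=o_p(1)$ uniformly on this ball. With probability tending to one, every unconstrained maximizer therefore lies in the fixed shell, and the two sets of maximizers coincide.

\end{document}
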